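# Optimal Approximations of the Frequency Moments without Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the theorem of Indyk and Woodruff: for any fixed real $k>2$, the $k$-th frequency moment of a stream over $m$ items can be $(\epsilon,\delta)$-approximated in one pass, with $\tilde O(m^{1-2/k})$ bits of space and $\tilde O(1)$ update time, even with deletions. We combine the halving recursion of Braverman and Ostrovsky with a threshold-free way of reading a CountSketch. The analysis then reduces to one mean-square estimate and one induction. It needs no heavy hitters, random scaling, auxiliary norm estimate or pseudorandom generator. A small variant uses $O(\epsilon^{-2}m^{1-2/k}\log m)$ counters for constant $\delta$.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms

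**Keywords:** Data streams, frequency moments, linear sketches

## 1. INTRODUCTION

A streaming algorithm reads its input once and remembers only a small summary of it. A basic test of what such a summary can retain was posed by Alon, Matias and Szegedy [1]. A vector $f\in\mathbb Z^m$ starts at zero and receives updates $(i,\Delta)$, each of which adds the integer $\Delta$ to $f_i$. We let $n$ bound the sum of all the $|\Delta|$, so for unit updates $n$ is the stream length. The task is to estimate the *frequency moment*

$$F_k=F_k(f)=\sum_i |f_i|^k .$$

An output $Y$ is an $(\epsilon,\delta)$-approximation if $\Pr[|Y-F_k|>\epsilon F_k]<\delta$. The notation $\tilde O$ hides a factor $(\epsilon^{-1}\log mn)^{O(1)}\log(1/\delta)$.

For $k>2$, space $m^{1-2/k}$ is necessary up to logarithmic factors [4, 8]. Indyk and Woodruff [14] matched this bound by estimating the sizes of frequency classes, and their method was simplified in [6]. The simplest later proofs we know of take one of two routes.

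The first route scales the coordinates by heavy-tailed random variables. Andoni, Krauthgamer and Onak [3] combine their Precision Sampling Lemma with the median analysis of CountSketch [9], and fix the scale with a separate $F_2$ sketch. Andoni [2] uses exponential variables to get a very simple constant-factor sketch. Its analysis assumes independent variables, which are then replaced by the output of a pseudorandom generator (see also [15]). Woodruff, Xie and Zhou [18] add a telescoping bias correction to the exponential scaling and obtain a $(1\pm\epsilon)$-approximation in $O(\epsilon^{-2}m^{1-2/k}\log^2m\log^2(1/\epsilon))$ bits.

The second route, due to Braverman and Ostrovsky [7], is the closest to ours. They repeatedly discard half of the items and correct for the heavy hitters of each substream. The proof needs a subroutine that finds all heavy items and estimates them to small relative error. It bounds the errors from light and heavy items separately, and takes a union bound over the levels.

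In this paper we prove the full theorem of [14] (Theorem 6): any fixed real $k>2$, one pass, $\tilde O(m^{1-2/k})$ bits including all randomness, and $\tilde O(1)$ time per update. Updates may be negative, so the $L_p$ difference problem for $p>2$ is covered too. The final answer takes $\tilde O(m)$ time to compute. The proof uses only the inequalities of Hölder and Markov, and 4-wise independent hashing.

An optional refinement (Theorem 7) uses $O(\epsilon^{-2}m^{1-2/k}\log m\log mn)$ bits for constant $\delta$. For polynomial-length streams this improves the $\epsilon$-dependence of [3, 7, 18]. It does not improve on the more involved algorithm of Ganguly [11], which uses $O(m^{1-2/k}(\epsilon^{-2}+\epsilon^{-4/k}\log m))$ words.

**Our techniques:** Pair up the items, keep a random item from each pair, and estimate the moment of the kept half recursively. Twice that moment differs from $F_k$ by a sum $\sum_i\pm|f_i|^k$ whose signs we know. So we add $\sum_i\pm g_i^k$, where $g_i$ is a rough estimate of $|f_i|$. This is the recursion of [7], except that we sum over *all* items, heavy or not. The signs are independent of the estimates, so the errors $g_i^k-|f_i|^k$ accumulate only in Euclidean norm.

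The usual median estimate of CountSketch is not suitable for $g_i$, because it gives each of the many small items a noise term. We instead take the interval spanned by the rows' estimates of $f_i$, and let $g_i$ be *its distance from zero*. The interval almost always contains $f_i$, and then $g_i\le|f_i|$. The error in the $k$-th power is therefore at most $k|f_i|^{k-1}$ times the noise. This one bound serves large and small items alike, so we never have to tell them apart or know the scale of $f$.

Our contribution is this use of the interval and the resulting analysis. The counters are those of [9]. The rule for $g_i$ is the absolute value of the "minmod" function of numerical analysis, and Cohen et al. [10] have used sign agreement among CountSketch rows to detect heavy hitters. The correction term is a control variate, as in multilevel Monte Carlo [12], which [18] applies across accuracy levels. Lemmas 1 and 2 below are known: the first is familiar from $L_2$ sampling [16], and the second is the fourth moment method [5].

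## 2. NOTATION AND PRELIMINARIES

Throughout, $k>2$ is a constant, $0<\epsilon<1$ and $0<\delta\le1/2$. The stream does not depend on the algorithm's random bits. By padding with zeros we take $m=2^L$ with $L\ge1$. We write $[d]=\{1,\dots,d\}$.

A *hash function* is a random function whose values are uniform and 4-wise independent. Different hash functions are chosen independently. Our ranges have size a power of two, so a random polynomial of degree at most 3 over a large enough binary field, with its output truncated, will do [17]. It is stored as four field elements.

LEMMA 1. *For every vector in $\mathbb R^d$, we have $F_1^k\le d^{k-1}F_k$ and $F_2F_{2k-2}\le d^{1-2/k}F_k^2$.*

PROOF. Hölder's inequality gives $F_p\le d^{1-p/k}F_k^{p/k}$ for $p=1,2$. No coordinate exceeds $F_k^{1/k}$ in absolute value, so $F_{2k-2}\le F_k^{(k-2)/k}F_k$. □

LEMMA 2. *If $\mathbf E X=0$, $\mathbf E X^2=v$ and $\mathbf E X^4\le3v^2$, then $\Pr[X\le0]$ and $\Pr[X\ge0]$ are both at least $1/12$.*

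PROOF. We may assume $v>0$. By Hölder's inequality, $v^3\le(\mathbf E|X|)^2\,\mathbf EX^4$. Using $\mathbf EX=0$ and then Cauchy–Schwarz,

$$\sqrt{v/3}\le\mathbf E|X|=2\,\mathbf E\big[|X|\mathbf 1_{X\le0}\big]\le2\sqrt{v\Pr[X\le0]}.$$

The same holds for $-X$. □

## 3. THE ALGORITHM

### 3.1 An Idealized Algorithm

We first describe the recursion in terms of an oracle with accuracy parameters $\eta_2,\eta_4,\dots,\eta_m>0$. Section 3.3 constructs the oracle.

ASSUMPTION 3. *For each $d\in\{2,4,\dots,m\}$ there is a 1-pass algorithm that, on any fixed stream with frequency vector $x\in\mathbb Z^d$, provides numbers $g_1,\dots,g_d\ge0$ whose errors $D_i=g_i^k-|x_i|^k$ satisfy*

$$\mathbf E\sum_{i=1}^d D_i^2\le\tfrac12\,\eta_d^2\,F_k(x)^2 .$$

> **Halve**$(d)$, on a stream with frequency vector $x\in\mathbb Z^d$:
>
> 1. If $d=1$, maintain $x_1$ in a counter and output $Y=|x_1|^k$. Otherwise do steps 2–4.
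> 2. Choose a hash function $t:[d/2]\to\{\pm1\}$. Let $\sigma_{2j-1}=t(j)$ and $\sigma_{2j}=-t(j)$. Call item $i$ *kept* if $\sigma_i=-1$.
> 3. Give each update $(i,\Delta)$ to the oracle. If $i$ is kept, also give $(\lceil i/2\rceil,\Delta)$ to one instance of **Halve**$(d/2)$. The oracle and this instance each have their own random bits.
> 4. When the stream ends, let $Y'$ be the output of **Halve**$(d/2)$. Output $Y=2Y'+\sum_{i=1}^d\sigma_i\,g_i^k$.

### 3.2 Analysis

LEMMA 4. *Under Assumption 3, for every $x\in\mathbb Z^d$ the output of* **Halve**$(d)$ *satisfies*

$$\mathbf E\,|Y-F_k(x)|\le(\eta_2+\eta_4+\dots+\eta_d)\,F_k(x).$$

PROOF. We use induction on $d$. For $d=1$ the output is exact. For $d\ge2$, let $x'\in\mathbb Z^{d/2}$ be the vector of kept coordinates, which is the input to the recursive call. Then

$$F_k(x)=2F_k(x')+\sum_i\sigma_i|x_i|^k,$$

since on the right a kept item has coefficient $2-1$ and any other item has coefficient $1$. Subtracting this from the definition of $Y$ gives

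$$Y-F_k(x)=2\big(Y'-F_k(x')\big)+Z,\qquad Z=\sum_j t(j)\,(D_{2j-1}-D_{2j}).$$

The signs $t(j)$ are uniform, pairwise independent, and independent of the $D_i$. Hence

$$(\mathbf E|Z|)^2\le\mathbf EZ^2=\mathbf E\sum_j(D_{2j-1}-D_{2j})^2\le2\,\mathbf E\sum_iD_i^2\le\eta_d^2F_k(x)^2 .$$

Conditioning on $t$ fixes the input of the recursive call, so by induction

$$\mathbf E|Y'-F_k(x')|\le(\eta_2+\dots+\eta_{d/2})\,\mathbf EF_k(x').$$

Each item is kept with probability $1/2$, so $2\,\mathbf EF_k(x')=F_k(x)$. The triangle inequality completes the proof. □

### 3.3 The 1-pass Algorithm

We now build the oracle, with every $\eta_d$ equal to $\eta=\epsilon/(8L)$. Let

$$R=\big\lceil12\ln(8m^{2k}/\eta^2)\big\rceil,$$

and let $B$ be the least power of two with $B\ge4k^2Rm^{1-2/k}/\eta^2$.

> **Shrink**$(d)$, on a stream with frequency vector $x\in\mathbb Z^d$:
>
> 1. For each $r\in[R]$, choose hash functions $h_r:[d]\to[B]$ and $s_r:[d]\to\{\pm1\}$, and set counters $c_r[1],\dots,c_r[B]$ to zero.
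> 2. On update $(i,\Delta)$, add $s_r(i)\Delta$ to $c_r[h_r(i)]$ for each $r$.
> 3. When asked for $g_i$, compute the *readings* $y_r=s_r(i)\,c_r[h_r(i)]$. Return the distance from $0$ to the interval $I_i=[\min_ry_r,\ \max_ry_r]$.

LEMMA 5. **Shrink** *satisfies Assumption 3 with $\eta_d=\eta$.*

PROOF. Fix $i$. Its readings are $y_r=x_i+e_r$, where

$$e_r=s_r(i)\sum_{j\in J_r}s_r(j)x_j,\qquad J_r=\{j\ne i: h_r(j)=h_r(i)\}.$$

Condition on $h_r$ and put $v=\sum_{j\in J_r}x_j^2$. Even powers of $e_r$ do not involve $s_r(i)$. So by 4-wise independence, $e_r$ has mean $0$, second moment $v$, and fourth moment $3v^2-2\sum_{j\in J_r}x_j^4\le3v^2$. Apply Lemma 2 and average over $h_r$. Since each $j\neq i$ lies in $J_r$ with probability $1/B$, we get

$$\mathbf Ee_r^2\le F_2(x)/B,\qquad\Pr[e_r\le0]\ge\tfrac1{12},\qquad\Pr[e_r\ge0]\ge\tfrac1{12}.\tag{1}$$

If $x_i\in I_i$, then $g_i\le|x_i|$. Every point of $I_i$ is within $\max_r|e_r|$ of $x_i$, so also $g_i\ge|x_i|-\max_r|e_r|$. The function $u^k$ has slope at most $k|x_i|^{k-1}$ on $[0,|x_i|]$, and therefore

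$$D_i^2\le k^2|x_i|^{2k-2}\sum_re_r^2.\tag{2}$$

If $x_i\notin I_i$, then the independent errors $e_r$ are all positive or all negative. By (1), this has probability at most $2(11/12)^R\le2\exp(-R/12)$. In this case we use $D_i^2\le F_1(x)^{2k}$, which holds because $g_i$ and $|x_i|$ both lie in $[0,F_1(x)]$.

Take expectations, sum over $i$, and apply Lemma 1. With all moments evaluated at $x$,

$$\begin{aligned}
\mathbf E\sum_iD_i^2&\le\frac{k^2R}{B}F_2F_{2k-2}+2d\exp(-R/12)\,F_1^{2k}\\
&\le\Big(\frac{k^2R\,d^{1-2/k}}{B}+2d^{2k}\exp(-R/12)\Big)F_k^2 .
\end{aligned}\tag{3}$$

By the choice of $B$ and $R$, each term in the parentheses is at most $\eta^2/4$. □

THEOREM 6. *For any fixed real $k>2$, there is a 1-pass algorithm that $(\epsilon,\delta)$-approximates $F_k$ on streams with insertions and deletions, using $\tilde O(m^{1-2/k})$ bits of space and $\tilde O(1)$ time per update.*

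PROOF. Run **Halve**$(m)$ with **Shrink** as its oracle. By Lemmas 4 and 5, $\mathbf E|Y-F_k|\le L\eta F_k=\epsilon F_k/8$. By Markov's inequality, the error exceeds $\epsilon F_k$ with probability at most $1/8$. Output the median of $T$ independent runs, where $T$ is the least odd integer above $2\log_2(1/\delta)$. The median fails only if at least half of the runs do, which has probability at most $2^T8^{-T/2}<\delta$.

One run stores $LRB+1=\tilde O(m^{1-2/k})$ integer counters of absolute value at most $n$. It also stores $L(2R+1)$ hash functions of $O(\log(m/\epsilon))$ bits each, and uses no other randomness. An update takes $O(LR)$ hash evaluations and additions. The sum in step 4 of **Halve** is accumulated one term at a time, so the vector $g$ is never stored.

Non-integers arise only in that final computation. Unrolled, $Y$ has $m/2^\ell$ terms $\pm2^\ell a^k$ for each $\ell=0,\dots,L$, where each $a$ is an integer in $[0,n]$. Evaluate each nonzero $a^k$ to within $\epsilon/(m(L+1))$, which takes $O(\log(mn/\epsilon))$ bits. If $f\ne0$, this moves $Y$ by at most $\epsilon\le\epsilon F_k$. If $f=0$, every $a$ is zero and the output is exact. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. □

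For the $L_p$ difference $\sum_i|a_i-b_i|^p$ of two integer vectors, take $k=p$. Treat the entries, in whatever order they arrive, as updates $(i,a_i)$ and $(i,-b_i)$.

### 3.4 Reducing the Space

The proof of the main theorem is complete. Two small changes remove most of its logarithmic factors: we use narrower tables deeper in the recursion, and we trim the intervals $I_i$.

THEOREM 7. *For any fixed real $k>2$, Theorem 6 holds with $O(\epsilon^{-2}m^{1-2/k}\log m\,\log(mn)\log(1/\delta))$ bits of space.*

PROOF. We may assume $\epsilon\ge1/m$, since otherwise $f$ itself fits in the stated space. For $d=m/2^\ell$ with $0\le\ell<L$, set

$$\eta_d=\frac{\epsilon}{16(\ell+1)^2}.$$

These numbers sum to less than $\epsilon/8$, and the smallest is $\eta_2$. Let $q=\lceil12\ln(8m^{2k}/\eta_2^2)\rceil=O(\log m)$. In **Shrink**$(d)$ use $R=24q$ rows of $B_d$ counters, where $B_d$ is the least power of two with $B_d\ge96k^2d^{1-2/k}/\eta_d^2$. Let $I_i$ run from the $q$-th smallest reading to the $q$-th largest.

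If $x_i\in I_i$, then for each endpoint of $I_i$, at least $q$ readings are at least as far from $x_i$ as that endpoint is. So (2) holds with its right side divided by $q$.

If $x_i\notin I_i$, then fewer than $q$ of the $e_r$ are nonpositive, or fewer than $q$ are nonnegative. By (1), each of these two counts has mean at least $2q$. Hoeffding's inequality [13] says that a sum of $R$ independent $\{0,1\}$ variables falls $q$ or more below its mean with probability at most $\exp(-2q^2/R)$. Hence $\Pr[x_i\notin I_i]\le2\exp(-q/12)$.

In place of (3) we now obtain

$$\mathbf E\sum_iD_i^2\le\Big(\frac{24k^2d^{1-2/k}}{B_d}+2d^{2k}\exp(-q/12)\Big)F_k(x)^2\le\tfrac12\eta_d^2F_k(x)^2 .$$

Thus Assumption 3 holds, and Lemma 4 again gives $\mathbf E|Y-F_k|\le\epsilon F_k/8$. The number of counters in one run is

$$1+R\sum_dB_d=O\Big(\epsilon^{-2}m^{1-2/k}\log m\sum_{\ell\ge0}(\ell+1)^4\,2^{-\ell(1-2/k)}\Big),$$

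and the series converges because $k>2$. The hash functions take $O(\log^3m)=O(m^{1-2/k})$ bits. The rest of the proof of Theorem 6 applies unchanged. □
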